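# Differentially Private $k$-clique Estimation in Polynomial Time for Every $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of $k$-cliques in a graph has very high global sensitivity under edge differential privacy, so accurate mechanisms must adapt their noise to the input. Nguyen, Mishra and Vullikanti (2026) calibrate the noise to an approximation of a smooth bound $S^\beta$ derived from the ladder function. Their algorithm has three limitations: the exponent of its running time grows with $k$, it needs the exact count to keep its accuracy, and it gives only $(\epsilon,\delta)$-privacy.

We remove all three. On a graph with $n$ vertices, $m$ edges and degeneracy $D$, we approximate $S^\beta$ in time $\tilde O(n+mD/\epsilon^2)$ for every $k$, where the hidden factor is polynomial in $k$. The earlier direct method has a term $nD^k$. We then give a pure $\epsilon$-private algorithm with expected error $O(S_1^{\epsilon/8}/\epsilon)$ whose complete running time, including the count, is $\tilde O(n+mD/\epsilon^2+m^2D)$. Here $S_1^\beta$ is a new smooth bound that never exceeds $S^\beta$ and can be polynomially smaller. If a relative error $\eta$ is also allowed, the last term drops to $mD/(\eta\epsilon)$. More generally, we attain a decreasing sequence of bounds $S_r^\beta$ in time $n^{O(r)}$, and show that this exponent is optimal up to a constant factor under Gap-ETH.

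## 1 Introduction

Clique counts are basic statistics of a network, and the edges of a network are often sensitive. Let $f(G)$ be the number of $k$-cliques in $G$. One edge can change $f$ by $\binom{n-2}{k-2}$, so differential privacy (DP) through worst-case noise destroys the count on most graphs. Smooth sensitivity [3] and ladder functions [2] add far less noise, but both are defined through clique counts and are expensive to evaluate.

Nguyen, Mishra and Vullikanti [1] turn the ladder function of [2] into a smooth upper bound $S^\beta$ on the local sensitivity $LS$. Their algorithm FastCliqueDP adds Laplace noise, scaled to an estimate of $S^\beta$, to the exact count. Their variant FastApproxCliqueDP uses an approximate count, but its noise has a term proportional to $f$. They report that its accuracy is low and leave improving it open.

Both algorithms approximate $LS$ multiplicatively. Such an approximation decides whether a graph has a $(k-2)$-clique: join the graph to two new non-adjacent vertices and test whether $LS>0$. This route therefore cannot be expected to take time polynomial in both $n$ and $k$. Our starting point is that an additive approximation suffices. The smooth bound contains a term that is always large compared with a natural sample space for cliques, and this term absorbs the sampling error in both $LS$ and $f$.

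**Table 1.** Private $k$-clique counting. $T_{\rm exact}$ is the time for exact counting, $\beta=\epsilon/8$, and $\beta'=\Theta(\epsilon/\log(1/\delta))$. Only the last two rows have running-time exponents independent of $k$.

| Method | Privacy | Noise scale | Total running time |
|---|---|---|---|
| Ladder function [2] | $\epsilon$ | set by the ladder | $O(n\,T_{\rm exact})$ |
| FastCliqueDP, direct [1] | $(\epsilon,\delta)$ | $S^{\beta'}/\epsilon$ | $nD^k+T_{\rm exact}$, plus sampling terms |
| FastCliqueDP, black-box [1] | $(\epsilon,\delta)$ | $S^{\beta'}/\epsilon$ | $\binom n2$ estimates of $(k-2)$-clique counts $+\,T_{\rm exact}$, plus sampling terms |
| FastApproxCliqueDP [1] | $(\epsilon,\delta)$ | $S^{\beta'}/\epsilon$ plus a multiple of $f$ | as above, without $T_{\rm exact}$ |
| PolyCliqueDP, $\eta=0$ | $\epsilon$ | $S_1^\beta/\epsilon$ | $\tilde O(n+mD/\epsilon^2+mD\min\{m,D^{k-3}\})$ |
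| PolyCliqueDP, $\eta>0$ | $\epsilon$ | $S_1^\beta/\epsilon+\eta f$ | $\tilde O(n+mD/\epsilon^2+mD/(\eta\epsilon))$ |

**Our contributions.**

(1) We approximate $S^\beta$ within $1\pm\gamma$ in time $\tilde O(n+mD/\gamma^2)$ (Theorem 4.3). The term $mD=O(m^{3/2})$ is the classical cost of listing triangles [11]. This replaces the running time of [1, Theorem 4.18] by one whose exponents do not depend on $k$.

(2) We design PolyCliqueDP, which is pure $\epsilon$-DP and does not need the exact count (Theorem 4.5). With $\eta=0$ its error is at most a constant times that of FastCliqueDP on every graph, which answers the question left in [1]. To our knowledge, it is the first algorithm with this accuracy that runs in time polynomial in both $n$ and $k$.

(3) We reduce the noise at no extra cost (Lemma 4.2). Let $\hat a$ be the largest number of common neighbors of two vertices. For fixed $k$ and $\beta$,
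$$S^\beta=\Theta\big(LS+\hat a^{k-3}+1\big),\qquad S_1^\beta=O\big(LS+\hat a\min\{\hat a,D\}^{k-4}+1\big).$$

(4) We extend these results to bounds $S_1^\beta\ge S_2^\beta\ge\dots\ge S_{k-3}^\beta$. Each level costs one more factor $O(D)$ in time. Under Gap-ETH, error $O(S_r^\beta)$ requires time $n^{\Omega(r)}$, even without privacy (Theorem 5.2).

## 2 Related work

Nissim, Raskhodnikova and Smith [3] introduced smooth sensitivity. Karwa et al. [5] and Nguyen et al. [4] use higher-order local sensitivities for subgraph counts, and Chen, Bai and Peng [7] recently applied these to range queries. Residual sensitivity [6] is a smooth bound assembled from counts of smaller patterns, as ours are. For $k$-cliques, the running-time exponents of all these methods grow with $k$. Approximate smooth sensitivity comes from [4], and the conversion of the clique ladder into a smooth bound comes from [1].

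Our privacy proof uses two earlier ideas for functions of low global sensitivity. Blocki et al. [8] add a small multiple of the function to a smooth bound, so that an approximation can be released. Tětek [9] uses symmetric Pareto noise and compares the output density with that of the mechanism that knows the exact answer. We apply this comparison when the noise scale is itself a random, data-dependent estimate. Hladík and Tětek [10] showed that polynomial-tailed noise for smooth sensitivity can approach Laplace noise.

Sublinear-time clique estimation is studied in [14]. Sampling cliques and near-cliques along a degeneracy ordering follows Jain and Seshadhri [12, 13], and tallying the samples per vertex pair follows [1]. Our computation of $\hat a$ combines the 4-cycle lists of Chiba and Nishizeki [11] with the idea of diamond sampling [15], which [4] uses to approximate $\hat a$.

## 3 Preliminaries

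Throughout, $k\ge4$, $q=k-2$ and $n\ge2k$. Table 2 lists the notation.

**Table 2.** Notation.

| Notation | Description |
|---|---|
| $G(A)$ | subgraph of $G=(V,E)$ induced by $A$ |
| $f_j(G)$ | number of $j$-cliques, with $f_0=1$ and $f=f_k$ |
| $A_{uv}$, $A_e$ | common neighbors of $u,v$, or of the ends of the edge $e$ |
| $\hat a$ | $\max_{u\ne v}\lvert A_{uv}\rvert$ |
| $L_j(G)$ | $\max_{u\ne v}f_j(G(A_{uv}))$ |
| $LS(G)$ | local sensitivity of $f$, equal to $L_q(G)$ |
| $GS$ | global sensitivity of $f$, equal to $\binom{n-2}{q}$ |

**Differential privacy.** We write $G\sim G'$ if the graphs have the same vertices and differ in one edge. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(G)\in O]\le e^\epsilon\Pr[M(G')\in O]+\delta$ for all $G\sim G'$ and all measurable $O$. It is (pure) $\epsilon$-DP if this holds with $\delta=0$.

**Problem statement.** Given $G$, $k$ and $\epsilon$, release an accurate $\epsilon$-DP estimate of $f(G)$ in time polynomial in $n$, $k$ and $1/\epsilon$.

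Arithmetic operations and draws from uniform and noise distributions have unit cost. Only the output is released. The notation $\tilde O$ hides a polynomial of absolute constant degree in $k$, $\log n$, $\log(1/\epsilon)$, $\log(1/\delta)$, and a tail parameter $\nu$ that can be taken to be $2$.

**Definition 3.1** ([3], [2]). A function $S$ is a *$\beta$-smooth upper bound* if $S(G)\ge LS(G)$ and $S(G')\le e^\beta S(G)$ for all $G\sim G'$. A sequence $(I_t)_{t\ge0}$ is a *ladder function* if $I_0(G)\ge LS(G)$ and $I_t(G')\le I_{t+1}(G)$ for all $t$ and all $G\sim G'$.

The ladder function of [2] and the smooth bound of [1] are
$$I_t=\min\Big\{LS+\binom{\hat a+t}{q}-\binom{\hat a}{q},\ GS\Big\},\qquad S^\beta=\max_{t\ge0}e^{-\beta t}I_t .$$
(In [1] the maximum stops at a threshold beyond which the terms no longer increase.)

**Degeneracy.** The degeneracy $D$ is the least integer for which $V$ has an ordering in which every vertex has at most $D$ later neighbors. We fix such an ordering, which takes $O(n+m)$ time to find [18]. Let $A_e^+$ be the set of vertices of $A_e$ that come after both ends of $e$, so $|A_e^+|\le D$. Charging each edge the degree of its earlier end gives the inequality of [11]:
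$$\sum_{e\in E}|A_e|\le\sum_{xy\in E}\min\{\deg x,\deg y\}\le 2mD.\tag{1}$$
Hence all sets $A_e$ and $A_e^+$ can be listed in time $\tilde O(n+mD)$, by scanning the neighbors of the lower-degree end of each edge.

**Lemma 3.2** (Chernoff bound). Suppose $c$ of $U$ objects are marked. If $Y$ of $s$ independent uniform samples are marked, then for $x>0$,
$$\Pr\big[\,|UY/s-c|\ge x\,\big]\le2\exp\Big(-\frac sU\cdot\frac{x^2}{2c+x}\Big).$$

## 4 Approach

We first construct the bounds $S_r^\beta$. We then state the guarantees for estimating the bound and the count, and derive the private algorithm from them. Sections 4.1 and 4.2 prove these guarantees. The central step is Lemma 4.7, which implies that the sample spaces we need are larger than $S_1^\beta$ by a factor of only $O(kmD)$.

**Smooth upper bounds on the local sensitivity.** For integers $a,d\ge0$, let $N_0(a,d)=1$ and
$$N_j(a,d)=\sum_{i=0}^{a-1}\binom{\min\{i,d\}}{j-1}\qquad(j\ge1).$$
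This is the standard bound on the number of $j$-cliques in an $a$-vertex graph of degeneracy at most $d$ (see [16]). It is non-decreasing in $a$ and $d$. Write $N_j=N_j(G)=N_j(\hat a,D)$.

**Lemma 4.1.** For every $j\ge1$:

(a) $L_j\le N_j\le\binom{\hat a}{j}$ and $N_j\le\hat a\min\{\hat a,D\}^{j-1}$.

(b) If $G\sim G'$, then $L_j(G')\le L_j(G)+L_{j-1}(G)$ and $N_j(G')\le N_j(G)+N_{j-1}(G)$.

*Proof.* (a) Restrict the degeneracy ordering to $A_{uv}$. A vertex followed by $i$ vertices of $A_{uv}$ has at most $\min\{i,D\}$ later neighbors there. It is therefore the first vertex of at most $\binom{\min\{i,D\}}{j-1}$ cliques of size $j$. Summing gives $L_j\le N_j$. The bound $N_j\le\binom{\hat a}j$ follows from $\sum_{i<a}\binom i{j-1}=\binom aj$, and the last bound holds term by term.

(b) Deleting an edge cannot increase $L_j$. Suppose $G'=G+xy$ and fix $u,v$. If $\{x,y\}=\{u,v\}$, the graph $G(A_{uv})$ does not change. Otherwise we may assume $y\notin\{u,v\}$. Every new $j$-clique in the common neighborhood of $u,v$ contains $y$. Removing $y$ maps these cliques injectively to $(j-1)$-cliques of $G(A_{uv})$, since no edge that avoids $y$ has changed. This proves the first inequality.

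One edge raises each of $\hat a$ and $D$ by at most one. So the second inequality follows from
$$N_j(a+1,d+1)=N_j(a,d)+N_{j-1}(a,d).$$
For $j=1$ both sides equal $a+1$. For $j\ge2$ the left side is $\sum_{i=0}^{a-1}\binom{\min\{i,d\}+1}{j-1}$, and Pascal's rule applies. ∎

Fix a *level* $r$ with $1\le r\le k-3$, and put $p=q-r\ge1$. We keep the true values $L_j$ for the top $r$ clique sizes and use $N_j$ for the rest:
$$X_j=\begin{cases}L_j,&p<j\le q,\\ N_j,&0\le j\le p,\end{cases}\qquad P_t=\sum_{i=0}^q\binom tiX_{q-i},\qquad J_t=\min\{P_t,GS\},\qquad S_r^\beta=\max_{t\ge0}e^{-\beta t}J_t.\tag{2}$$
Since $P_t\ge\binom tq$, we have $J_t=GS$ for $t\ge n-2$. It therefore suffices to take the maximum over $t\le n$.

**Lemma 4.2.** Let $\beta>0$.

(a) $(J_t)$ is a ladder function, and $S_r^\beta$ is a $\beta$-smooth upper bound.

(b) On every graph, $S^\beta\ge S_1^\beta\ge\dots\ge S_{k-3}^\beta$.

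(c) If $\beta\le1$, then $S_r^\beta\ge3^{-r}N_p$.

(d) For fixed $k$ and $\beta$, $S_r^\beta=O\big(L_q+\dots+L_{p+1}+\hat a\min\{\hat a,D\}^{p-1}+1\big)$.

*Proof.* (a) Set $X_{-1}=0$. Lemma 4.1 gives $X_j(G')\le X_j(G)+X_{j-1}(G)$ for all $0\le j\le q$. For $j=p+1$ this uses $L_p\le N_p$. By Pascal's rule, $P_t(G')\le P_{t+1}(G)$, and so $J_t(G')\le J_{t+1}(G)$. Also $J_0=LS$. Finally,
$$e^{-\beta t}J_t(G')\le e^\beta e^{-\beta(t+1)}J_{t+1}(G)\le e^\beta S_r^\beta(G).$$

(b) By Vandermonde's identity, $I_t$ is what (2) gives when $r=1$ and each $N_j$ is replaced by $\binom{\hat a}j$. Raising $r$ by one replaces one $N_j$ by $L_j$. Both comparisons follow from Lemma 4.1(a).

(c) We have $P_r\ge X_p=N_p$. Since $p\le q\le(n-2)/2$, we also have $N_p\le\binom{n-2}p\le GS$. Thus $S_r^\beta\ge e^{-\beta r}J_r\ge3^{-r}N_p$.

(d) Each coefficient $e^{-\beta t}\binom ti$ is bounded in $t$. Apply Lemma 4.1(a). ∎

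**Approximating the bound and the count.** The algorithm uses the following two guarantees.

**Theorem 4.3.** Let $0<\beta\le1$ and $0<\gamma,\delta<1$. Algorithm Smooth.Approx runs in time $\tilde O(n+m(6D)^r/\gamma^2)$ and returns $\tilde S\in[n^{-k},GS]$. With probability at least $1-\delta$, $|\tilde S-S_r^\beta|\le\gamma S_r^\beta$. The same guarantee holds for $S^\beta$ in time $\tilde O(n+mD/\gamma^2)$.

Dividing the estimate of $S^\beta$ by $1-\gamma$ gives an upper approximation in the sense of [1]. It can therefore be used directly in FastCliqueDP.

**Lemma 4.4.** Let $0<\beta,\xi\le1$, $0<\delta<1$ and $0\le\eta\le1$. Put $B=S_r^\beta+\eta\beta f$ and $\Lambda=\min\{m,1/(\eta\beta)\}$, with $1/0=\infty$. Algorithm Count.Approx runs in time
$$\tilde O\big(n+mD+\min\{m(3D)^r\Lambda/\xi^2,\ mD^{k-2}\}\big)$$
and returns $\tilde f\in[0,\binom nk]$. With probability at least $1-\delta$, $|\tilde f-f|\le\xi B$.

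> **Algorithm 1: PolyCliqueDP**
>
> **Input:** $G$, and public parameters $k,\epsilon,\eta,r,\nu$.
> **Output:** an $\epsilon$-DP estimate of $f(G)$.
>
> 1. Set $\beta=\epsilon/(3\nu+2)$, $\xi=1/(10\nu)$ and $\delta_0=\beta n^{-6k\nu}/20$.
> 2. Compute $\tilde S$ by Smooth.Approx with $\gamma=\xi\beta$ and failure probability $\delta_0/2$.
> 3. Compute $\tilde f$ by Count.Approx with tolerance $\xi$ and failure probability $\delta_0/2$.
> 4. Set $\tilde B=\tilde S+\eta\beta\tilde f$, and draw $W$ with density $\frac\nu2(1+|w|)^{-\nu-1}$.
> 5. Return $\tilde f+(\tilde B/\beta)\,W$.

**Theorem 4.5** (main theorem). Let $0<\epsilon\le1$, $0\le\eta\le1$, $1\le r\le k-3$ and $\nu\ge2$. Put $\beta=\epsilon/(3\nu+2)$ and $R=8S_r^\beta(G)/\epsilon+\eta f(G)$. Let $M$ denote Algorithm 1.

(a) $M$ is $\epsilon$-DP.

(b) $\mathbb E|M(G)-f(G)|\le1.1R$, and $\Pr[|M(G)-f(G)|>\lambda R]\le1.1(1+\lambda/\nu)^{-\nu}$ for all $\lambda>0$.

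(c) The worst-case running time is $\tilde O\big(n+m(6D)^r(\epsilon^{-2}+\min\{1/(\eta\epsilon),m\})\big)$. For $r=1$ it is
$$\tilde O\Big(n+mD\Big(\frac1{\epsilon^2}+\min\Big\{\frac1{\eta\epsilon},\ m,\ D^{k-3}\Big\}\Big)\Big).$$

The proof needs one property of the noise. The density of $\mu+bW$ is
$$g_{\mu,b}(y)=\tfrac\nu2\,b^\nu\,(b+|y-\mu|)^{-\nu-1}.$$

**Lemma 4.6.** For all real $y,\mu,\mu'$ and all $b,b'>0$,
$$\Big|\ln\frac{g_{\mu',b'}(y)}{g_{\mu,b}(y)}\Big|\le(\nu+1)\ln\Big(1+\frac{|\mu'-\mu|}b\Big)+\nu\Big|\ln\frac{b'}b\Big|.$$

*Proof.* First change $\mu$ to $\mu'$. The numbers $b+|y-\mu|$ and $b+|y-\mu'|$ are at least $b$ and differ by at most $|\mu'-\mu|$, which gives the first term. Then change $b$ to $b'$. The derivative of $\ln g_{\mu',b}(y)$ with respect to $\ln b$ is $\nu-(\nu+1)b/(b+|y-\mu'|)$, which lies in $[-1,\nu]$. ∎

*Proof of Theorem 4.5.* Write $S=S_r^\beta(G)$, $B=S+\eta\beta f$, $b=B/\beta$ and $\tilde b=\tilde B/\beta$. Let $g_G=g_{f,b}$ be the density the output would have if both estimates were exact. The actual output density is $\pi_G(y)=\mathbb E[g_{\tilde f,\tilde b}(y)]$. We first show that
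$$e^{-\beta/2}\le\pi_G(y)/g_G(y)\le e^{\beta/2}\qquad\text{for all }G\text{ and }y.\tag{3}$$

With probability at least $1-\delta_0$ both estimates succeed. Then $|\tilde f-f|/b\le\xi\beta$ and
$$|\tilde B-B|\le\xi\beta S+\eta\beta\xi B\le2\xi\beta B.$$
Since $2\xi\beta\le1/80$, we get $|\ln(\tilde b/b)|\le2.5\xi\beta$. By Lemma 4.6 and $\nu+1\le1.5\nu$,
$$\big|\ln\big(g_{\tilde f,\tilde b}(y)/g_G(y)\big)\big|\le4\nu\xi\beta=0.4\beta.$$

Even when an estimate fails, $f,\tilde f\in[0,n^k]$ and $B,\tilde B\in[n^{-k},n^k]$. Here we use $S\ge e^{-\beta q}J_q\ge n^{-k}$ and $GS+\binom nk\le n^k$. So Lemma 4.6 always gives
$$g_{\tilde f,\tilde b}(y)/g_G(y)\le(1+n^{2k})^{\nu+1}n^{2k\nu}\le n^{6k\nu}.$$
Taking expectations,
$$(1-\delta_0)e^{-0.4\beta}\le\pi_G(y)/g_G(y)\le e^{0.4\beta}+\beta/20.$$
This implies (3), because $\delta_0\le\beta/20$.

(a) Let $G\sim G'$. Then $|f(G')-f(G)|\le S\le\beta b$. By Lemma 4.2(a),
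$$B(G')\le e^\beta S+\eta\beta(f+S)\le(e^\beta+\beta)B\le e^{2\beta}B,$$
and the same holds with the two graphs exchanged. Lemma 4.6 gives $|\ln(g_{G'}/g_G)|\le(3\nu+1)\beta$. Applying (3) to both graphs yields $|\ln(\pi_{G'}/\pi_G)|\le(3\nu+2)\beta=\epsilon$.

(b) We have $\Pr[|W|>w]=(1+w)^{-\nu}$ and $\mathbb E|W|=1/(\nu-1)$. Also $b/(\nu-1)\le R$, since $3\nu+2\le8(\nu-1)$. Both claims follow from (3) and $e^{\beta/2}\le e^{1/16}<1.1$.

(c) Add the running times in Theorem 4.3 and Lemma 4.4, noting that $\ln(1/\delta_0)=O(k\nu\log(n/\epsilon))$. ∎

**Remark (comparison with [1]).** Take $r=1$, $\nu=2$ and $\eta=0$. Our expected error is at most $8.8\,S_1^{\epsilon/8}/\epsilon$. When its estimate succeeds, FastCliqueDP has expected error at least $2S^{\beta'}/\epsilon$.

The analysis of Laplace noise requires $\beta'\le\epsilon/(2\ln(2/\delta))$; see [3] and [1, Theorem 3.5]. For $\delta\le0.03$ this gives $\beta'\le\epsilon/8$, and hence $S_1^{\epsilon/8}\le S^{\beta'}$ on every graph. (Algorithm 1 of [1] prints $\beta'=16\epsilon/\log(2/\delta)$, which we take to be a misprint. With that value the comparison holds once $\log(2/\delta)\ge128$.)

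The gap can be large. Fix $k\ge6$ and the smoothness parameters, and let $G$ be the disjoint union of $K_{2,x}$ and $x^2$ copies of $K_k$. Then $f=x^2$. The bound $S^{\beta'}=\Theta(x^{k-3})$ exceeds the count, while $S_1^\beta=O(x)$.

Laplace-like tails are also available under pure privacy. With $\nu=\log_2(1/\delta)$, the tail bound in (b) is at most $1.1\cdot2^{-\lambda}$ for $\lambda\le\nu$, and $\beta$ has the same order as $\beta'$.

### 4.1 Algorithm Smooth.Approx for estimation of $S_r^\beta$

We compute $D$ exactly. Appendix A computes $\hat a$ exactly with high probability. It remains to estimate $L_j$ for $p<j\le q$. Each such $j$ is at least $2$, so every $j$-clique in $A_{uv}$ contains an edge $e$. The other vertices of the clique lie in $A_e$, and so do $u$ and $v$. We can thus reach all relevant pairs $u,v$, adjacent or not, from the edges of $G$.

A *$j$-candidate* is a triple $(e,Z,\{u,v\})$ with $e\in E$, $Z\subseteq A_e^+$, $|Z|=j-2$, and $u,v$ distinct vertices of $A_e\setminus Z$. It is a *hit for $\{u,v\}$* if $e\cup Z$ is a clique contained in $A_{uv}$. The number of $j$-candidates is
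$$U_j=\sum_{e\in E}\binom{|A_e^+|}{j-2}\binom{|A_e|-j+2}{2}.$$
To draw a uniform candidate, choose $e$ with probability proportional to its term, then choose $Z$, then $\{u,v\}$. Once the sets $A_e$ and the prefix sums are built, drawing and testing a candidate takes time $\tilde O(1)$.

**Lemma 4.7.** Let $p<j\le q$. The number of hits for $\{u,v\}$ is $f_j(G(A_{uv}))$. Moreover,
$$U_j\le k\,mD^r\,N_p.$$

*Proof.* A $j$-clique of $G(A_{uv})$ arises from exactly one hit for $\{u,v\}$, namely the one in which $e$ consists of its first two vertices.

If $\hat a\le1$, then $U_j=0$. Otherwise let $d=\min\{\hat a-1,D\}\ge1$. By (1), the number of choices for $e$ and $\{u,v\}$ is at most
$$\sum_e\binom{|A_e|}2\le\frac{\hat a}2\sum_e|A_e|\le\hat a\,mD.$$
Given these, $Z$ is a subset of $A_e^+\setminus\{u,v\}$, which has at most $d$ elements. Since $\binom d{i+1}\le D\binom di$ and $0\le j-p-1\le r-1$,
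$$U_j\le\hat a\,mD\binom d{j-2}\le mD^r\,\hat a\binom d{p-1}.$$

Now consider the sum defining $N_p$. Its first $d+1$ terms add up to $\binom{d+1}p=\frac{d+1}p\binom d{p-1}$. Each of the other $\hat a-d-1$ terms equals $\binom d{p-1}$. Hence $\hat a\binom d{p-1}\le pN_p\le kN_p$. ∎

> **Algorithm 2: Smooth.Approx**
>
> **Input:** $G,k,r,\beta,\gamma,\delta$.
> **Output:** an estimate of $S_r^\beta(G)$.
>
> 1. Compute $D$ and all sets $A_e,A_e^+$. Compute $\hat a$ by Algorithm 3, with failure probability $\delta/2$.
> 2. Set $s=\lceil12k\,m(6D)^r\gamma^{-2}\ln(2kn^2/\delta)\rceil$.
> 3. For $p<j\le q$: if $U_j=0$, set $\tilde L_j=0$. Otherwise draw $s$ independent uniform $j$-candidates, and let $\tilde L_j$ be $U_j/s$ times the largest number of sampled hits for one pair.
> 4. Evaluate (2) for $t\le n$ with $\tilde L_j$ in place of $L_j$, obtaining $\tilde P_t$, $\tilde J_t$ and $\tilde S$. Return $\tilde S$.

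*Proof of Theorem 4.3.* Step 1 takes time $\tilde O(n+mD)$ by (1) and Lemma A.1. Step 3 takes time $\tilde O(s)$, as we store counters only for pairs that are hit. Step 4 takes time $\tilde O(n)$. We always have $\tilde J_q\ge1$ and $\tilde J_t\le GS$, so $\tilde S\in[n^{-k},GS]$.

Write $S=S_r^\beta$, $\theta=\gamma/2$ and $\phi=6^{-r}N_p$. If $U_j=0$, then $\tilde L_j=L_j=0$. Otherwise $\phi>0$ by Lemma 4.7. Fix a pair with $c$ hits among all $j$-candidates, and apply Lemma 3.2 with $x=\theta(c+\phi)$. Since $2c+x\le3(c+\phi)$, Lemma 4.7 gives
$$\frac s{U_j}\cdot\frac{x^2}{2c+x}\ge\frac{s\theta^2\phi}{3U_j}\ge\ln\frac{2kn^2}\delta.$$
There are at most $kn^2/2$ choices of $j$ and the pair. So with probability at least $1-\delta$, the value $\hat a$ is correct and
$$|\tilde L_j-L_j|\le\theta(L_j+\phi)\qquad\text{for all }p<j\le q.$$

Assume this event. Then
$$|\tilde P_t-P_t|\le\theta P_t+\theta\phi\sum_{i<r}\binom ti.$$
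We bound the last sum in two cases.

- If $t\ge r$, then $\binom ti\le\binom tr\binom ri$ for $i<r$. Hence $\phi\sum_{i<r}\binom ti\le2^r\phi\binom tr\le\binom trN_p\le P_t$.
- If $t<r$, then $\phi\sum_{i<r}\binom ti\le2^r\phi=3^{-r}N_p\le S$, by Lemma 4.2(c).

In both cases $|\tilde P_t-P_t|\le\gamma\max\{P_t,S\}$.

It follows that $|\tilde J_t-J_t|\le\gamma\max\{J_t,S\}$. Indeed, if $P_t\le GS$, then $J_t=P_t$, and truncation at $GS$ does not increase distances. If $P_t>GS$, then $P_t>S$, so $\tilde P_t\ge(1-\gamma)GS$, while $J_t=GS$.

Multiplying by $e^{-\beta t}$, corresponding terms in the maxima defining $\tilde S$ and $S$ differ by at most $\gamma S$. So do the maxima.

For $S^\beta$, run the algorithm with $r=1$ and use $\binom{\hat a}j$ in place of $N_j$ in Step 4. The inequalities $P_t\ge\binom trN_p$ and $3^{-r}N_p\le S\le GS$ remain true, so the same proof applies. ∎

### 4.2 Algorithm Count.Approx for estimation of $f$

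Consider the pairs $(e,Z)$ with $e\in E$, $Z\subseteq A_e^+$ and $|Z|=q$. Mark a pair if $e\cup Z$ is a clique. Each pair is determined by the $k$-set $e\cup Z$, and exactly $f$ pairs are marked. The number of pairs is
$$U=\sum_e\binom{|A_e^+|}q\le\min\Big\{mD^{k-2},\binom nk\Big\}.$$

Count.Approx sets
$$s=\lceil3k\,m(3D)^r\Lambda\,\xi^{-2}\ln(2/\delta)\rceil.$$
If $U\le s$, it tests every pair and returns $f$. Otherwise it draws $s$ independent uniform pairs, as in Section 4.1, and returns $U/s$ times the number that are marked.

*Proof of Lemma 4.4.* The algorithm tests $\min\{s,U\}$ pairs and returns a value in $[0,U]$. This gives the running time and the range.

Suppose $U>s$. Then $m\ge1$ and $\Lambda\ge1$. Removing the last two vertices of $Z$ and using them as $\{u,v\}$ maps the pairs injectively to $q$-candidates. By Lemmas 4.7 and 4.2(c),
$$U\le U_q\le k\,mD^rN_p\le k\,m(3D)^rB.$$
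Each edge lies in at most $LS\le B$ cliques of size $k$, so $f\le mB$. Also $\eta\beta f\le B$. Thus $f\le\Lambda B$, and
$$\frac sU\cdot\frac{(\xi B)^2}{2f+\xi B}\ge\frac{s\,\xi^2B}{3\Lambda U}\ge\ln\frac2\delta.$$
Lemma 3.2 with $x=\xi B$ completes the proof. ∎

## 5 A lower bound on the running time

For fixed $\epsilon$, Theorem 4.5 attains error $O(S_r^\beta)$ in time $n^{O(r)}$, however large $k$ is. We show that the exponent must be linear in $r$.

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH). It concerns 3-CNF formulas with $v$ variables and $O(v)$ clauses. It states that, for some constant $\kappa>0$, no randomized $O(2^{\kappa v})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\kappa$ fraction of the clauses.

**Theorem 5.1** (Chalermsook et al. [17, Theorem 5.1]). Assume Gap-ETH. There are constants $c_0,h_0>0$ such that, for all integers $g\ge h\ge h_0$, no algorithm distinguishes $w$-vertex graphs with a $g$-clique from those with no $h$-clique in time $O_{g,h}(w^{c_0h})$.

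**Theorem 5.2.** Assume Gap-ETH. There are constants $c,r_0>0$ such that the following holds for all fixed $r\ge r_0$, $k\ge r+3$, $\beta>0$ and $C>0$. No randomized $O(n^{cr})$-time algorithm, private or not, estimates $f$ on every graph within $f/4+C\,S_r^\beta$ with probability at least $2/3$.

*Proof.* Suppose such an algorithm exists. Let $h=\lfloor r/4\rfloor$. Let $H$ be a graph on $w$ vertices that has either a $4h$-clique or no $h$-clique. Asymptotic notation refers to $w\to\infty$. Put $\rho_l=f_l(H)/w^l$. This sequence is non-increasing, and $\rho_0=1$.

For $2h\le i\le4h$, build a graph $G_i$ as follows.

1. Replace each vertex of $H$ by an independent set of $w^3$ copies, and each edge by a complete bipartite graph.
2. Add $k-i$ independent sets of size $w^4$, each joined to all vertices outside it.

The graph $G_i$ has $O(w^4)$ vertices. Counting cliques by their number $l$ of vertices in the copy of $H$ gives
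$$f_j(G_i)=w^{4j}\sum_l\binom{k-i}{j-l}\rho_l.$$
For $j=k-x$, only terms with $l\ge i-x$ contribute. Writing $y_+=\max\{y,0\}$, we obtain
$$f(G_i)\ge w^{4k}\rho_i,\qquad f_{k-x}(G_i)=O\big(w^{4(k-x)}\rho_{(i-x)_+}\big).$$
Let $\tau_i=w^{4k-i}$. We have $L_j\le f_j$, and $\hat a^{\,p}+1=O(w^{4(k-2-r)})=o(\tau_i)$ because $i\le r$. So Lemma 4.2(d) gives
$$S_r^\beta(G_i)=O\Big(\max_{2\le x\le r+1}w^{4(k-x)}\rho_{(i-x)_+}\Big)+o(\tau_i).\tag{4}$$

*Case 1: $H$ has no $h$-clique.* Then $f(G_i)=0$ for every $i$. A nonzero term of the maximum in (4) has $x>i-h\ge i/2$, so it is at most $w^{4k-2i}=o(\tau_i)$. For large $w$, every valid estimate on $G_i$ is below $\tau_i/2$.

*Case 2: $H$ has a $4h$-clique.* Choose $i\in\{0,\dots,4h\}$ to maximize $w^{2i}\rho_i$. The value at $4h$ is at least $w^{4h}$, and every value at an index below $2h$ is smaller than that. Thus $i\ge2h$ and $\rho_i>0$. Since $f_i(H)$ is an integer, $\rho_i\ge w^{-i}$, and so $f(G_i)\ge\tau_i$.

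By maximality, $\rho_{(i-x)_+}\le w^{2x}\rho_i$. Each term of the maximum in (4) is therefore at most $w^{-2x}f(G_i)$, and $S_r^\beta(G_i)=o(f(G_i))$. For large $w$, every valid estimate on this $G_i$ is above $\tau_i/2$.

To distinguish the cases, run the algorithm $O(\log h)$ times on each $G_i$, and accept if some median exceeds $\tau_i/2$. Including the construction, this takes time $O(w^8+w^{4cr})$. Take $c=c_0/32$, and take $r_0$ so large that $h\ge\max\{h_0,8/c_0,r/8\}$ for all $r\ge r_0$. The time is then $O(w^{c_0h})$, contradicting Theorem 5.1. ∎

The smooth sensitivity is the least $\beta$-smooth upper bound [3], so it is at most $S_{k-3}^\beta$. Under Gap-ETH, error proportional to it therefore requires time $n^{\Omega(k)}$. An algorithm whose exponent is independent of $k$ must settle for a larger bound, as ours does.

## 6 Conclusions

The accuracy of the ladder-based smooth bound can be attained with pure privacy in time polynomial in both $n$ and $k$. For fixed $\epsilon$, the noise scale costs about as much as listing triangles. So does the complete algorithm, if any fixed relative error is also acceptable. Smaller error bounds are available at a cost whose exponent is optimal up to a constant factor under Gap-ETH.

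Our results are theoretical: we have not optimized the constants or run experiments. We do not know whether the $m^2D$ term for $\eta=0$ can be reduced, or whether the noise scale can be computed in nearly linear time.

## Appendix A. Exact computation of $\hat a$

Rank the vertices by degree, with larger degrees higher and ties broken arbitrarily. For a pair $\{x,y\}$, let $Q_{xy}$ be the list of common neighbors ranked below the higher of $x$ and $y$.

All nonempty lists can be built as in [11]. For each edge $xz$ with $z$ below $x$, scan the neighbors $y$ of $z$, and add $z$ to $Q_{xy}$ whenever $y$ is below $x$. By (1), this takes time $\tilde O(n+mD)$, and the lists have total length at most $2mD$.

> **Algorithm 3: Max.Codegree**
>
> **Input:** $G,\delta$.
> **Output:** $\hat a$, with probability at least $1-\delta$.
>
> 1. Build the nonempty lists $Q_{xy}$, and set $\ell=\lceil\ln(n/\delta)\rceil$.
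> 2. Record each vertex of $Q_{xy}$ as a witness for $\{x,y\}$.
> 3. From each list with $|Q_{xy}|\ge2$, draw $\ell|Q_{xy}|$ independent uniform pairs $\{u,v\}\subseteq Q_{xy}$. Record $x$ and $y$ as witnesses for each pair drawn.
> 4. Return the largest number of distinct witnesses for one pair. If this is $0$ and some vertex has degree at least $2$, return $1$ instead.

**Lemma A.1.** Algorithm 3 runs in time $\tilde O(n+mD)$ and returns $\hat a$ with probability at least $1-\delta$.

*Proof.* The algorithm makes $O(\ell mD)$ records, which can be grouped by sorting. Every witness for a pair is a common neighbor of that pair. So the output never exceeds $\hat a$, and it is correct when $\hat a\le1$.

Suppose $\hat a\ge2$. Fix a pair with $|A_{uv}|=\hat a$ and a vertex $x\in A_{uv}$. If $x$ is ranked below $u$ or below $v$, Step 2 records it.

Otherwise $x$ is above both. Then for each of the $\hat a-1$ other vertices $y\in A_{uv}$, the list $Q_{xy}$ contains $u$ and $v$, and its size $z$ satisfies $2\le z\le\hat a$. Step 3 misses $\{u,v\}$ in this list with probability
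$$\Big(1-\frac2{z(z-1)}\Big)^{\ell z}\le e^{-2\ell/(\hat a-1)}.$$
The lists are sampled independently, so $x$ goes unrecorded with probability at most $e^{-2\ell}\le\delta/n$. A union bound over $x\in A_{uv}$ completes the proof. ∎
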